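\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{rem}{Remark}
\renewcommand{\theassumption}{\Alph{assumption}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}

\title{A Short Proof of Throughput Optimality for\\ Markov Decision Processing Networks with Sublinear Epochs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a one-page proof of the main theorem of Bhambay, Vasantam and Walton: their Weighted Average Reward Policy (WARP) is throughput optimal for Markov decision processing networks. We assume that the service process is unichain, that arrivals are i.i.d.\ with finite variance, and that the epoch length of the policy tends to infinity sublinearly in the total queue length. These conditions are weaker than those used in the original proof. The argument needs no fluid limit, mixing rate or concentration inequality.

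The original statement omits the upper bound on the epoch length that its proof uses, and is false without one. For two or more queues we show that, among the epoch lengths it allows, the sublinear ones are exactly those for which it holds.
\end{abstract}

\section{Introduction}

We give an elementary stability proof for Markov decision processing networks (MDPNs). In this model, due to \citet{BVW}, several queues are served by a finite Markov decision process (MDP), so each action affects both the present service and the service available later. Their policy, WARP, works in epochs. It reads the queue vector $\bm q$, finds a stationary policy that maximizes the long-run $\bm q$-weighted service rate, and follows it for $\tau(\bm q)$ slots. Their main result, Theorem 3 of that paper, is that WARP is throughput optimal.

The original proof goes through a fluid model. It proves tightness of the rescaled processes and separates timescales with a geometric mixing bound and the Azuma--Hoeffding inequality. It then identifies the limit points, shows that they drain, and returns to the stochastic network by uniform integrability and the multiplicative Foster criterion. We replace all of this by one expectation, taken over one epoch.

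\subsection{The Drift over One Epoch}

Let $|\bm q|$ be the total queue length, and suppose that the arrival rates lie inside the capacity region with slack $\epsilon$. Over an epoch of length $T$, the expected change in $\frac12\sum_r Q_r^2$ is at most
\[
T|\bm q|\Big(-\epsilon+\delta(T)+\mathrm{const}\cdot\frac{T}{|\bm q|}\Big).
\]
The error $\delta(T)$ arises because the servers start the epoch out of equilibrium. The last error arises because the queues move while the weights stay fixed. Each error is compared only with the constant $\epsilon$, so the rate at which it vanishes is irrelevant. That $\delta(T)\to0$ follows from compactness and the uniqueness of stationary distributions. Hence the drift is negative whenever $1\ll T\ll|\bm q|$.

\subsection{Contributions}

\begin{enumerate}
\item We prove that WARP is throughput optimal for unichain service and i.i.d.\ arrivals of finite variance, provided that $\tau(\bm q)\to\infty$ and $\tau(\bm q)=o(|\bm q|)$ (Theorem~\ref{thm:main}). The proof invokes no result from queueing theory or MDP theory, and no stability criterion.

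\item The proof covers more than the original. It allows periodic server processes, transient server states and randomized maximizers. The function $\tau$ need not be monotone or grow faster than $\log|\bm q|$.

\item We show that, for non-decreasing $\tau$ and at least two queues, sublinearity is necessary if the conclusion is to hold in every network (Theorem~\ref{thm:sharp}). This result plays no part in the proof of Theorem~\ref{thm:main}.
\end{enumerate}

\subsection{Literature Review}

The only proof of the WARP theorem that we know is that of \citet{BVW}. The outline of ours, a quadratic drift taken over a frame, is classical.

\subsubsection{Frame-Based Control.}
\citet{CLM10,CLM12} solve a queue-weighted MDP at the start of each frame, for queues with switchover delays, and observe that the method extends to other finite Markovian service models. Their frames have a fixed length, and the loss of capacity vanishes as that length grows. \citet{JMMM} take a similar approach to unobserved wireless channels, and \citet{Neely} uses renewal frames. Frames that grow sublinearly with the queues appear in the variable-frame MaxWeight policy of \citet{CBWM}, which holds one schedule throughout each frame.

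The closest arguments to ours are those of \citet[Theorem 4]{CLM10} and \citet[Theorem 1]{Srikant}. The latter treats a linear programming policy for a quantum switch with fixed frames, and remarks that queue-dependent frames could also be used. Both arguments rest on geometric convergence of the server process. Srikant obtains it from a Doeblin condition supplied by decoherence. Both also compare actual service with the service of queues that never empty. Our proof has neither step. Indeed, under our assumptions the law of the server state need not converge at all.

\subsubsection{Drift and Averaging Arguments.}
The quadratic Lyapunov function for MaxWeight is due to \citet{TE}. The multi-slot queue inequality in Lemma~\ref{lem:drift} is standard; see \citet{GNT}. Lemma~\ref{lem:avg} is the averaging argument of \citet{KB}, applied with a varying transition matrix. The final stopping argument is the usual proof of Foster's criterion with state-dependent steps; see \citet{MT}. We prove each of these steps in full. Our contribution is to show that together they suffice for WARP, over the whole admissible range of epoch lengths.

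\subsection{Organization}

Section~\ref{sec:model} recalls the model. Section~\ref{sec:policy} defines WARP and discusses the epoch length. Section~\ref{sec:main} states the main theorem and contains its entire proof. Appendix~\ref{app:sharp} proves that sublinearity is necessary.

\section{Model Description}\label{sec:model}

\subsection{Basic Notation}

There are $R$ request types, indexed by $r\in\mathcal R=\{1,\dots,R\}$. We write $|\bm x|$ for the $\ell_1$ norm, $\bm e_r$ for the $r$th unit vector, $\bm 1=\sum_r\bm e_r$ and $[y]_+=\max(y,0)$. Inequalities between vectors are componentwise. Distributions are row vectors.

\subsection{Network Model}

The set $\mathcal Z$ of server states, the set $\mathcal A$ of actions and the set $\mathcal S\subset\Z_+^R$ of schedules are finite. In slot $t$ the controller picks an action $a(t)$. Given the past, the next server state $\bm Z(t+1)$ and the schedule $\bm\sigma(t)$ have joint law $P(\cdot,\cdot\mid a(t),\bm Z(t))$, whether or not there are requests to serve. We write $\bm\sigma(a,\bm z)$ for the mean schedule under action $a$ in state $\bm z$.

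The arrival vectors $\bm\lambda(t)\in\Z_+^R$ are i.i.d.\ and independent of the service randomness. They have mean $\bm\lambda$ and finite variance. The queues satisfy
\begin{equation}\label{eq:queue}
Q_r(t+1)=[Q_r(t)-\sigma_r(t)]_++\lambda_r(t),\qquad r\in\mathcal R.
\end{equation}
Fix $B$ such that $\sigma_r(t)\le B$ and $\E[\lambda_r(t)^2]\le B^2$ for all $r$. The cumulative arrivals and offered service are
\[
\bm A(T)=\sum_{t=0}^{T-1}\bm\lambda(t),\qquad \bm S(T)=\sum_{t=0}^{T-1}\bm\sigma(t).
\]

\subsection{Policies}

An \emph{agnostic policy} $\pi$ takes action $a$ in server state $\bm z$ with probability $\pi(a\mid\bm z)$, ignoring the queues. The set $\mathcal P$ of these policies is a finite product of simplices, and so is compact. Under $\pi\in\mathcal P$ the server state is a Markov chain, whose transition matrix $P_\pi$ depends continuously on $\pi$. We keep the unichain condition of \citet[Section 3.6]{BVW}.

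\begin{assumption}\label{ass:uni}
For each $\pi\in\mathcal P$, the matrix $P_\pi$ has exactly one stationary distribution, $\mu^\pi$.
\end{assumption}

It is enough to check this for deterministic policies. If $P_\pi$ has two disjoint closed sets, they remain closed under any deterministic policy that selects actions from the supports of $\pi$.

When the server state has distribution $\nu$, the mean schedule under $\pi$ is
\[
\bm s(\pi,\nu)=\sum_{\bm z\in\mathcal Z}\sum_{a\in\mathcal A}\nu(\bm z)\,\pi(a\mid\bm z)\,\bm\sigma(a,\bm z).
\]
The stationary service rate of $\pi$ is $\bar{\bm\sigma}^\pi=\bm s(\pi,\mu^\pi)$.

\section{The Scheduling Scheme}\label{sec:policy}

\subsection{Capacity Region}

As in \citet[Definition 1]{BVW}, throughput optimality refers to the region
\[
\mathcal C^\circ=\big\{\bm\lambda\in\mathbb R_+^R:\ \text{there is }\pi\in\mathcal P\text{ with }\lambda_r<\bar\sigma_r^\pi\text{ for all }r\big\}.
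\]
The model does not make the queueing process irreducible, so we use the customary form of positive recurrence for such networks \citep[cf.][]{Andrews}. For an irreducible chain it is the ordinary notion.

\begin{definition}\label{def:pr}
A countable Markov chain is \emph{positive recurrent} if there is a finite set $F$ of states such that, from every initial state, the first time $t\ge1$ at which the chain lies in $F$ has finite mean. A policy is \emph{throughput optimal} if it makes the network positive recurrent whenever $\bm\lambda\in\mathcal C^\circ$.
\end{definition}

\subsection{The Weighted Average Reward Policy}

For each $\bm q\in\Z_+^R$, fix an integer $\tau(\bm q)\ge1$ and any maximizer
\begin{equation}\label{eq:warp}
\pi^\star(\bm q)\in\operatorname*{argmax}_{\pi\in\mathcal P}\ \bm q\cdot\bar{\bm\sigma}^\pi .
\end{equation}
Let $t_0=0$ and $t_{i+1}=t_i+\tau(\bm Q(t_i))$. WARP follows $\pi^\star(\bm Q(t_i))$ during the epoch $t_i\le t<t_{i+1}$.

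The Markov state of the network must record the current weights and the age of the epoch. It is
\[
\bm Y(t)=\big(\bm Q(t),\ \bm Z(t),\ \bm Q(t_i),\ t-t_i\big),\qquad t_i\le t<t_{i+1}.
\]

\begin{assumption}\label{ass:tau}
As $|\bm q|\to\infty$, we have $\tau(\bm q)\to\infty$ and $\tau(\bm q)/|\bm q|\to0$.
\end{assumption}

\subsection{A Counterexample: Epochs Must Be Sublinear}

Assumption 1 of \citet{BVW} asks only that $\tau$ be non-decreasing and $\omega(\log|\bm q|)$. Their proof also uses an upper bound. The proof of their timescale separation result takes $\tau(c)/c\to0$ at queue size $c$, and their Lemma 1 assumes $\tau(c)\le Dc^{1-\epsilon}$. Thus Assumption~\ref{ass:tau} holds in every case that their proof treats.

Without an upper bound the statement is false. Suppose that two queues each receive one request per slot, and that in each slot the server can remove up to three requests from one queue of its choice. Then $\bm\lambda=(1,1)\in\mathcal C^\circ$. Take $\tau(\bm q)=1+|\bm q|$ and deterministic maximizers. In each epoch one queue receives no service and ends with at least $1+|\bm q|$ requests. So $|\bm Q(t_i)|\to\infty$. More generally, we have the following result, proved in Appendix~\ref{app:sharp}.

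\begin{theorem}\label{thm:sharp}
Let $R\ge2$, and let $\tau$ be non-decreasing and not $o(|\bm q|)$. There is an MDPN with one server state, constant arrivals and $\bm\lambda\in\mathcal C^\circ$ in which WARP, with any deterministic maximizers, is not positive recurrent in the sense of Definition~\ref{def:pr}.
\end{theorem}

\section{Throughput Optimality}\label{sec:main}

\begin{theorem}\label{thm:main}
For the network of Section~\ref{sec:model}, under Assumptions~\ref{ass:uni} and~\ref{ass:tau}, WARP is throughput optimal for every choice of the maximizers in \eqref{eq:warp}.
\end{theorem}

Together, Theorems~\ref{thm:sharp} and~\ref{thm:main} determine when the original statement is true. For $R\ge2$ and $\tau$ satisfying Assumption 1 of \citet{BVW}, it holds for all unichain networks and all maximizers if and only if $\tau(\bm q)=o(|\bm q|)$.

The proof has three steps. We average the service over an epoch, bound the drift of $L(\bm q)=\frac12\sum_r q_r^2$ over that epoch, and sum over epochs.

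\subsection{Averaging the Service Process}

\begin{lemma}\label{lem:avg}
Write $\E^\pi_{\bm z}$ for expectation under the agnostic policy $\pi$ with $\bm Z(0)=\bm z$. Under Assumption~\ref{ass:uni},
\[
\delta(T):=\sup_{\pi\in\mathcal P,\ \bm z\in\mathcal Z}\Big|\frac1T\,\E^\pi_{\bm z}[\bm S(T)]-\bar{\bm\sigma}^\pi\Big|\longrightarrow0\qquad\text{as }T\to\infty.
\]
\end{lemma}

\begin{proof}
Let $\nu$ be the average of the laws of $\bm Z(0),\dots,\bm Z(T-1)$, so that $\E^\pi_{\bm z}[\bm S(T)]/T=\bm s(\pi,\nu)$. Since $\nu P_\pi$ is the average of the laws of $\bm Z(1),\dots,\bm Z(T)$, we have $|\nu P_\pi-\nu|\le2/T$.

If the lemma fails, there are $T_n\to\infty$, policies $\pi_n$ and corresponding averages $\nu_n$ for which $|\bm s(\pi_n,\nu_n)-\bm s(\pi_n,\mu^{\pi_n})|$ is bounded away from zero. By compactness, pass to a subsequence along which $(\pi_n,\nu_n,\mu^{\pi_n})\to(\pi,\nu,\mu)$. In the limit $\nu P_\pi=\nu$ and $\mu P_\pi=\mu$, so $\nu=\mu$ by Assumption~\ref{ass:uni}. This contradicts the continuity of $\bm s$.
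\end{proof}

\subsection{Lyapunov Drift}

\begin{lemma}\label{lem:drift}
Let Assumption~\ref{ass:uni} hold and let $\bm\lambda\in\mathcal C^\circ$. There is an $\epsilon>0$ such that, for any WARP epoch starting at time $0$ from $(\bm q,\bm z)$, with length $T=\tau(\bm q)$,
\begin{equation}\label{eq:drift}
\E[L(\bm Q(T))]\le L(\bm q)-T\Big\{\big(\epsilon-\delta(T)\big)|\bm q|-RB^2T\Big\}.
\end{equation}
\end{lemma}

\begin{proof}
Choose $\pi\in\mathcal P$ and $\epsilon>0$ with $\bar{\bm\sigma}^\pi\ge\bm\lambda+\epsilon\bm 1$. Write $\bm A=\bm A(T)$ and $\bm S=\bm S(T)$. By the definition of $\delta$, and then by comparing $\pi^\star(\bm q)$ with $\pi$ in \eqref{eq:warp},
\begin{equation}\label{eq:service}
\frac1T\,\bm q\cdot\E[\bm S]\ \ge\ \bm q\cdot\bar{\bm\sigma}^{\pi^\star(\bm q)}-\delta(T)|\bm q|\ \ge\ \bm q\cdot\bm\lambda+\big(\epsilon-\delta(T)\big)|\bm q|.
\end{equation}
Induction on \eqref{eq:queue} gives $Q_r(T)\le[q_r-S_r]_++A_r$: holding all arrivals until the end of the epoch can only lengthen the final queue. Squaring,
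\[
Q_r(T)^2\le(q_r-S_r)^2+2q_rA_r+A_r^2=q_r^2+2q_r(A_r-S_r)+A_r^2+S_r^2 .
\]
Here $\E[A_r]=T\lambda_r$ and $S_r^2\le B^2T^2$, while $\E[A_r^2]\le B^2T^2$ by Cauchy--Schwarz. Therefore
\[
\E[L(\bm Q(T))]\le L(\bm q)+T\,\bm q\cdot\bm\lambda-\bm q\cdot\E[\bm S]+RB^2T^2 .
\]
Substituting \eqref{eq:service} gives \eqref{eq:drift}.
\end{proof}

\subsection{Stochastic Stability}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\bm\lambda\in\mathcal C^\circ$. By Lemma~\ref{lem:avg} and Assumption~\ref{ass:tau}, the expression in braces in \eqref{eq:drift} is $(\epsilon-o(1))|\bm q|$ as $|\bm q|\to\infty$. Choose $N$ such that it is at least $1$ when $|\bm q|>N$. Let $F$ be the finite set of states of $\bm Y$ in which an epoch is starting and $|\bm Q|\le N$.

Start at the beginning of an epoch with queue vector $\bm q$. Let $I\le\infty$ be the first $i\ge0$ with $\bm Y(t_i)\in F$, and put $t_\infty=\infty$. By \eqref{eq:drift}, each epoch $i<I$ lowers $L$ in conditional expectation by at least its length $t_{i+1}-t_i$. Summing over $i<n\wedge I$ gives
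\[
\E[t_{n\wedge I}]\le L(\bm q)-\E[L(\bm Q(t_{n\wedge I}))]\le L(\bm q).
\]
By monotone convergence, $\E[t_I]\le L(\bm q)$.

From an arbitrary state of $\bm Y$, the current epoch ends after a deterministic number $u\ge1$ of slots. The first visit to $F$ at a positive time therefore has mean at most $u+\E[L(\bm Q(u))]$. This is finite because $\bm Q(u)\le\bm Q(0)+\bm A(u)$.
\end{proof}

\section{Conclusions}

For unichain service and arrivals of finite variance, WARP is throughput optimal once its epochs grow without bound but sublinearly. The growth lets the service average out, and sublinearity keeps the weights close to the true queue lengths. The only property of the server dynamics that the proof uses is the uniqueness of stationary distributions. Since Lemma~\ref{lem:avg} is proved by compactness, the threshold $N$ is not explicit. In a particular network, any explicit bound on $\delta(T)$ that tends to zero can be inserted in \eqref{eq:drift} to give one.

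\appendix

\section{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

\begin{proof}
Since $\tau$ is non-decreasing and not $o(|\bm q|)$, and $\bm q\le|\bm q|\bm 1$, there is a $\kappa>0$ such that
\begin{equation}\label{eq:long}
\tau(n\bm 1)\ge\kappa n
\end{equation}
for infinitely many integers $n\ge1$. Fix an integer $m\ge2R/\kappa$ and put $M=2Rm$.

\medskip\noindent\textit{The network.}
There is one server state, and exactly $M$ requests of each type arrive in every slot. The actions are the vectors
\[
\bm d^{\,r}=m\bm 1-(Rm+1)\bm e_r\quad(r\in\mathcal R),\qquad
\bm d^{\,rs}=M(\bm e_s-\bm e_r)\quad(r\ne s).
\]
Action $\bm d$ produces the schedule $M\bm 1-\bm d\in\Z_+^R$, so that $\bm Q(t+1)\ge\bm Q(t)+\bm d$. The average of the $\bm d^{\,r}$ is $-\bm 1/R$, and hence $\bm\lambda=M\bm 1\in\mathcal C^\circ$. Throughout an epoch that starts at $\bm q$, WARP uses a single action minimizing $\bm q\cdot\bm d$.

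\medskip\noindent\textit{Long queues stay long.}
Let $n$ satisfy \eqref{eq:long}. We claim that an epoch starting with $|\bm q|\ge2Rn$ ends with $|\bm Q|\ge2Rn$. Let $q_{\max}\ge2n$ and $q_{\min}$ be the largest and smallest components of $\bm q$.

If $q_{\min}\ge q_{\max}/2$, then $\bm q\ge n\bm 1$, so the epoch lasts at least $\kappa n$ slots. As $R\ge2$, every action has a component that is at least $m$. The corresponding queue ends with at least $m\kappa n\ge2Rn$ requests.

If $q_{\min}<q_{\max}/2$, then
\[
\min_{r\ne s}\bm q\cdot\bm d^{\,rs}=M(q_{\min}-q_{\max})<-Rm\,q_{\max}\le m|\bm q|-(Rm+1)q_{\max}=\min_r\bm q\cdot\bm d^{\,r}.
\]
So WARP uses some $\bm d^{\,rs}$. Its components sum to zero, and $|\bm Q|$ does not decrease. This proves the claim.

\medskip\noindent\textit{Conclusion.}
If the first epoch starts with $|\bm Q(0)|\ge2Rn$, then the weight component $\bm Q(t_i)$ of $\bm Y(t)$ has norm at least $2Rn$ for all time. Since $n$ can be arbitrarily large, no finite set is reachable from every initial state.
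\end{proof}

\begin{rem}
\citet{BVW} also assume that the server can always do less work. To meet this assumption, add an action for every non-negative integer schedule lying below a listed one. Such a schedule is optimal only if the listed one is, and it leaves the queues no shorter, so the proof is unchanged. Theorem~\ref{thm:main} does not need this assumption.
\end{rem}

\end{document}
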